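# Robust Rebalancing under Transaction Costs: When Linear Rules Are Optimal

Claude

*Autonomous unpublished manuscript*

Robust growth-optimal portfolios are fixed-mix strategies for returns that are only known to be serially uncorrelated with a given mean and covariance matrix. We ask how they should be rebalanced when trading is costly. In the standard linearized tracking model, we minimize the worst-case value-at-risk of tracking losses plus trading costs over all causal rules. For Brownian returns the classical answer is a no-trade region. Ambiguity overturns this answer. If the cost of a trade is a concave nondecreasing function of its variance, then a calendar rule is exactly optimal for every horizon. This covers a fixed fee with any number of assets and proportional costs with two. If the cost is an arbitrary ellipsoidal norm, then an explicit linear partial adjustment rule is optimal in the long run. Under proportional costs on each of $n$ assets, a semidefinite program yields a linear rule within a factor $O(\sqrt{\log n})$ of the long-run optimum, and linear rules cannot improve on this order in general. In contrast, under proportional costs every symmetric star-shaped no-trade region misses the long-run optimum by a factor that diverges as the period length tends to zero.

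*Key words:* Portfolio rebalancing, transaction costs, distributionally robust optimization, value-at-risk, linear decision rules, semidefinite programming

## 1. Introduction

Suppose that a fund has chosen its target weights and must now maintain them in a market where trading is costly. Rujeerapaiboon et al. (2016) showed how to choose these weights when the returns are only known to form a weak sense white noise process. Their robust growth-optimal portfolio maximizes a worst-case value-at-risk (VaR) of the approximate growth rate. It is mean-variance efficient, and it is restored in every period. The underlying theory is frictionless. Their backtests, however, charge 50 basis points per dollar traded, and in each of them the robust portfolio trades more than the equally weighted benchmark. This raises the question of how an investor with such limited information should rebalance.

For a known diffusion model the answer is classical. The investor should do nothing while the weights remain in a *no-trade region* and should trade only at its boundary. This was established for proportional costs by Magill and Constantinides (1976), Taksar et al. (1988) and Davis and Norman (1990), and for fixed fees by Morton and Pliska (1995). With several assets the region solves a free boundary problem that has no explicit solution in general, even for small costs (Possamaï et al. 2015). Practitioners often rebalance on a calendar instead, which the theory regards as a mistake. For one risky asset and small proportional costs, Ekren et al. (2018) show that the best time-based rule incurs about 1.56 times the optimal loss.

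We show that this ranking is reversed under the ambiguity set and the risk measure of Rujeerapaiboon et al. (2016). We work throughout in the linearized tracking model of the literature on small transaction costs (Leland 2000, Cai et al. 2017). Our contributions are as follows.

- If the cost of a trade is a concave nondecreasing function of its variance, then a *calendar rule* is optimal among all causal rules, for every horizon, confidence level and number of assets (Theorem 1). The dates of its trades and the fractions of the gap that they close are fixed in advance.
- If the cost is an ellipsoidal norm of the trade, possibly with price impact terms in the same norm, then a linear *partial adjustment rule* is optimal in the long run (Theorem 2). It is explicit up to one scalar equation.
- Under proportional costs on $n$ individual assets, a semidefinite program (SDP) whose size does not depend on the horizon yields a linear rule within a factor $5\sqrt{\log(15n)}$ of the long-run optimum (Theorem 3). For affine rules this order is best possible (Proposition 4).
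- Under proportional costs, the long-run worst-case loss of every symmetric star-shaped no-trade region exceeds the optimum by a factor of order at least $\log^{4/3}(1/\Delta)$ as the period length $\Delta$ tends to zero (Theorem 4).

Linear trading rules are known to be optimal under quadratic costs (Gârleanu and Pedersen 2013). Under other costs they have served as tractable approximations. The closest work is that of Calafiore (2009), who bounds the proportional costs of affine policies through second moments, and that of Brokmann et al. (2025), who tune linear strategies to nonlinear price impact; see also Feng et al. (2011) and Moallemi and Sağlam (2017). Our upper bounds rest on the same idea of an effective quadratic cost. What is new are the lower bounds, which apply to all causal rules.

Affine policies are known to be optimal in several other robust control problems (Bertsimas et al. 2010, Taşkesen et al. 2023, Murthy and Padmanabhan 2026), and Hsieh (2026) studies rebalancing frequencies under Wasserstein ambiguity. In control theory, event-triggered sampling beats periodic sampling under Brownian noise (Åström and Bernhardsson 2002), while Antunes and Hespanha (2023) show that this advantage disappears for the $\ell_2$ gain. The fixed-fee case of Theorem 1 is a counterpart of their result for moment ambiguity.

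Section 2 introduces the model. Sections 3, 4 and 5 treat calendar rules, partial adjustment rules and no-trade regions, respectively, and Section 6 concludes. The longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. The identity matrix is $I$, and $\mathbf 1$ is the vector of ones. As many of our inequalities hold path by path, we use the same symbols for random variables and their realizations.

## 2. The Robust Rebalancing Problem

There are $n\ge2$ assets with returns $r_1,\dots,r_T$. The ambiguity set $\mathcal P$ contains all distributions under which the returns are serially uncorrelated with mean $\mu$ and covariance matrix $\Sigma\succ0$.

The target $w$ maximizes $w^\top\mu-\frac\varrho2w^\top\Sigma w$ over the probability simplex for some $\varrho>0$. The robust growth-optimal portfolios on the simplex are of this form (Rujeerapaiboon et al. 2016, equation (7)). We discard the assets with zero weight, so that $w>0$. Holding a fully invested portfolio $w+y$ instead of $w$ then lowers the objective by exactly $\frac\varrho2y^\top\Sigma y$.

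To first order in the returns and in $y$, the weights move by $Br_t$ in period $t$, where $B=\operatorname{diag}(w)-ww^\top$. We adopt this linearization and drop the drift $B\mu$, which is of higher order in the period length.

Let $d=n-1$, and choose $U\in\mathbb R^{n\times d}$ with $\mathbf 1^\top U=0$ and $\varrho U^\top\Sigma U=I$. Then $B=UF$ for a matrix $F$ of rank $d$. In the coordinates given by $U$, the deviations $z_t$ before trading and $e_t$ after trading obey
$$z_t=e_{t-1}+\xi_t,\qquad e_t=z_t-u_t,\qquad e_0=0,$$
where $\xi_t=F(r_t-\mu)$ is the *shock* and $u_t$ is the trade. Note that $\|u_t\|^2$ is $\varrho$ times the return variance of the traded basket.

**Definition 1 (Rebalancing Rule).** A rule $\psi$ is a sequence of Borel maps $u_t=\psi_t(r_1,\dots,r_t)$ with values in $\mathbb R^d$. It is *affine* if all of these maps are affine.

Trades incur a Borel cost $h\ge0$ with $h(\alpha u)\ge\alpha^2h(u)$ for all $\alpha\in(0,1]$. All costs considered below have this property. For a violation probability $\epsilon\in(0,1)$, the average loss and its worst-case VaR are
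$$L_T=\frac1T\sum_{t=1}^T\Big(\tfrac12\|e_t\|^2+h(u_t)\Big),\qquad J_T(\psi)=\inf\big\{\ell:\ \mathbb P(L_T\le\ell)\ge1-\epsilon\ \ \forall\,\mathbb P\in\mathcal P\big\}.$$
Our goal is to find $J_T^*=\inf_\psi J_T(\psi)$ and a rule that attains it.

**Remark 1 (Scope of the Model).** The loss $L_T$ adds the forgone mean-variance utility to the trading costs. It is not the realized shortfall in log wealth, and we impose no sign constraints on the deviating weights. If $h$ is a norm, then restoring the drift changes $J_T^*$ by at most $h(F\mu)$, because a constant can be added to every trade.

All results are expressed in terms of the inflated shock covariance matrix
$$S=F\Sigma F^\top/\epsilon\succ0 .$$
A *stress distribution* is a distribution of $(\xi_1,\dots,\xi_T)$ with mean zero and covariance matrix $\preceq I\otimes S$. Let $D=\Sigma F^\top(F\Sigma F^\top)^{-1}$, so that $FD=I$. For $\alpha\in(0,1)$, let $\psi^\alpha$ be the rule that responds to the shocks $\xi_t$ with $1/\alpha$ times the trades that $\psi$ makes on the returns $\mu+\alpha D\xi_t$.

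**Proposition 1 (Bounds on the Worst-Case VaR).**

*(i) If $L_T\le a+q(\xi_1,\dots,\xi_T)$ on all paths for a constant $a$ and a positive semidefinite quadratic form $q$, then $J_T(\psi)\le a+\mathbb E(q)/\epsilon$. Here $\mathbb E(q)$ is the same for all $\mathbb P\in\mathcal P$.*

*(ii) Let $\epsilon<\alpha^2<1$. If the loss of $\psi^\alpha$ is at least $\ell$ with probability greater than $\alpha^2$ under some stress distribution, then $J_T(\psi)\ge\alpha^2\ell$.*

*Proof.* Assertion (i) is Markov's inequality. For (ii), with probability $\epsilon/\alpha^2$ we draw the $\xi_t$ from the stress distribution and set $r_t=\mu+\alpha D\xi_t$. The contribution of this event to the covariance matrix of the returns is at most $I\otimes\epsilon DSD^\top\preceq I\otimes\Sigma$. On the complementary event we draw Gaussian returns with mean $\mu$ that supply the remaining covariance. The mixture belongs to $\mathcal P$.

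On the first event, the loss of $\psi$ is at least $\alpha^2$ times the loss of $\psi^\alpha$. Hence it is at least $\alpha^2\ell$ with probability greater than $\epsilon$. ∎

We use assertion (ii) with $\alpha\uparrow1$, for classes of rules that are closed under $\psi\mapsto\psi^\alpha$. To prove $\inf_\psi J_T(\psi)\ge\ell$ on such a class, it suffices to consider the rules that depend only on the shocks and to find, for each of them, a stress distribution under which $L_T\ge\ell$ almost surely. If this probability merely tends to 1 as $T\to\infty$, uniformly over those rules, then $\liminf_T\inf_\psi J_T(\psi)\ge\ell$.

## 3. Calendar Rules

**Definition 2 (Calendar Rule).** A calendar rule trades $u_t=\theta_tz_t$ for deterministic numbers $\theta_t\in[0,1]$.

We consider costs that are built from a function $\kappa$ with the following property.

**(A)** The function $\kappa:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\kappa(0)=0$. It may jump at 0.

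For example, $h(u)=\kappa(\|u\|^2)$ can be any sum
$$\phi\,1_{\{u\ne0\}}+c_1\|u\|+c_2\|u\|^{3/2}+c_3\|u\|^2$$
with nonnegative coefficients. The first term is a fee for each rebalancing event. The other terms price a basket by its risk, as Gârleanu and Pedersen (2013) do in the quadratic case. For two assets, every proportional cost is of the form $c_1\|u\|$.

**Theorem 1 (Optimality of Calendar Rules).** *Let $h(u)=\kappa(\|u\|^2)$, where $\kappa$ satisfies (A), and set $s^2=\operatorname{tr}S$. For every $T$ and $\epsilon$,*
$$
\begin{aligned}
J_T^*=\min\quad&\frac1T\sum_{t=1}^T\Big(\tfrac12x_t^2+\kappa\big((y_t-x_t)^2\big)\Big)\\
\text{s.t.}\quad&x_0=0,\quad y_t=\sqrt{x_{t-1}^2+s^2},\quad 0\le x_t\le y_t\quad\forall t=1,\dots,T .
\end{aligned}\tag{1}
$$
*If $(x,y)$ solves (1), then the calendar rule with $\theta_t=1-x_t/y_t$ is optimal among all rules.*

Thus the robust problem reduces to a deterministic dynamic program with one scalar state, whatever the number of assets. The reason is that uncorrelated shocks can make the distance from the target entirely predictable, in which case monitoring it has no value. The next lemma makes this precise. It is a variant of the construction that Vandenberghe et al. (2007) use to show that generalized Chebyshev bounds are sharp.

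**Lemma 1.** *For any $\Lambda\succ0$, $C\succeq0$ and $x\in\mathbb R^d$, there is a finitely supported random vector $\eta$ with mean zero and covariance matrix $C$ such that $\|x+\eta\|_\Lambda^2=\|x\|_\Lambda^2+\langle\Lambda,C\rangle$ surely.*

*Proof.* Assume that $C\ne0$. Write $C=\langle\Lambda,C\rangle\sum_ip_iv_iv_i^\top$, where $p$ is a probability vector and $\|v_i\|_\Lambda=1$. The equation
$$\zeta^2+2\zeta\,x^\top\Lambda v_i=\langle\Lambda,C\rangle$$
has one positive and one negative root. Let $\zeta_i$ have the mean-zero distribution on these roots. Taking expectations in the equation gives $\mathbb E\zeta_i^2=\langle\Lambda,C\rangle$. Set $\eta=\zeta_iv_i$ with probability $p_i$. ∎

*Proof of Theorem 1.* The minimum in (1) is attained, because $\kappa$ is lower semicontinuous and the feasible set is compact. Denote it by $\ell$.

Under the calendar rule, $e_{t-1}$ is linear in the past shocks and is therefore uncorrelated with $\xi_t$. By induction,
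$$\mathbb E\|z_t\|^2=\epsilon y_t^2,\qquad \mathbb E\|e_t\|^2=\epsilon x_t^2,\qquad \mathbb E\|u_t\|^2=\epsilon(y_t-x_t)^2 .$$
If $\theta_t=0$, there is no trading cost. Otherwise we bound $\kappa$ from above by a supporting line at $(y_t-x_t)^2>0$, which has a nonnegative slope. Proposition 1(i) then gives $J_T\le\ell$.

Conversely, consider any rule that depends only on the shocks. Given the past, draw $\xi_t$ from Lemma 1 with $\Lambda=I$, $C=S$ and $x=e_{t-1}$. The shocks are martingale differences with covariance matrix $S$, and so they follow a stress distribution. On every path we have $\|z_t\|^2=\|e_{t-1}\|^2+s^2$.

Fix a path. Set $x_0'=0$, $y_t'=\sqrt{(x'_{t-1})^2+s^2}$ and $x_t'=\min\{\|e_t\|,y_t'\}$. These numbers are feasible in (1). They satisfy $x'_t\le\|e_t\|$ and hence $y'_t\le\|z_t\|$, which implies
$$y_t'-x_t'=(y_t'-\|e_t\|)^+\le(\|z_t\|-\|e_t\|)^+\le\|u_t\| .$$
Thus $L_T\ge\ell$ on every path, and Proposition 1(ii) completes the proof. ∎

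**Corollary 1 (Fixed Fees).** *If $h(u)=\phi\,1_{\{u\neq0\}}$, then it is optimal to return fully to the target on dates fixed in advance, and*
$$\lim_{T\to\infty}J_T^*=\min_{N\in\mathbb N}\ \frac{(N-1)s^2}{4}+\frac\phi N .$$

*Proof.* Once the fee is paid, it is optimal in (1) to set $x_t=0$. A cycle of $N$ periods that ends with a trade costs $N(N-1)s^2/4+\phi$. A final incomplete cycle saves at most $\phi$. ∎

**Remark 2 (The Equally Weighted Portfolio).** Theorem 1 also solves the problem with the per-dollar cost $h(u)=c\|Uu\|_1$ if $n$ is even, $w=\mathbf 1/n$, and all assets have the same variance and the same pairwise correlation. In this case $U^\top U=\beta^2I$ for some $\beta>0$, and $S$ is a multiple of $I$. The upper bound holds with $\kappa(x)=\bar c\sqrt x$, where $\bar c=c\beta\sqrt n$, because $h(u)\le\bar c\|u\|$.

For the lower bound, draw $y$ uniformly from the sign vectors with $\mathbf 1^\top y=0$, and set $v=U^\top y/(\beta\sqrt n)$. Then $\|v\|=1$, $\mathbb E(vv^\top)=I/d$ and $h(u)\ge\bar c|v^\top u|$. Now repeat the above argument for the scalar state $v^\top e_t$, using shocks of variance $s^2$ along $v$.

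## 4. Partial Adjustment Rules

If trading costs are not aligned with risk, then different directions should be corrected at different speeds. For $R\succ0$ define the commuting matrices
$$P=\big(R+\tfrac14I\big)^{1/2}-\tfrac12I,\qquad K=(I+P)^{-1},\qquad A=I-K .$$
They satisfy $R=P+P^2$, $RK=P$, $A=PK$ and $0\prec A\prec I$. Let $Y\succ0$ be the unique solution of the equivalent equations
$$Y+PY+YP=S\quad\Longleftrightarrow\quad Y=AYA+KSK,\tag{2}$$
and set $\tau=\langle P^2,Y\rangle$ and $b=\langle R,Y\rangle$. The first equation in (2) implies
$$\langle P,S\rangle=\tau+b.\tag{3}$$

**Definition 3 (Partial Adjustment Rule).** The partial adjustment rule $\psi_R$ trades $u_t=Kz_t$.

**Proposition 2 (Performance Guarantee).** *If $h(u)\le a+\frac12u^\top Ru$ for all $u$, then $J_T(\psi_R)\le a+\frac12\langle P,S\rangle$ for all $T$.*

*Proof.* For $u=Kz$ and $e=Az$ we have $\|e\|^2+u^\top Ru=z^\top Pz-e^\top Pe$, since both sides equal $z^\top(P+2P^2)K^2z$. Moreover, $\mathbb E(z_t^\top Pz_t)=\mathbb E(e_{t-1}^\top Pe_{t-1})+\epsilon\langle P,S\rangle$. Sum over $t$ and apply Proposition 1(i). ∎

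Our lower bounds use shadow prices (Kallsen and Muhle-Karbe 2010). We choose them to be nearly linear in the shocks, in the spirit of the dual decision rules of Kuhn et al. (2011). The next proposition turns a bound on expectations into a bound on the VaR.

**Proposition 3 (Shadow Prices).** *Let $(\xi_t,p_t)_{t\ge1}$ be adapted to a filtration $(\mathcal F_t)_{t\ge0}$, with $\mathbb E(\xi_t|\mathcal F_{t-1})=0$ and $\mathbb E(\xi_t\xi_t^\top)\preceq S$. Assume that the $p_t$ are uniformly bounded and that, for some constant $\beta$, we have $h(u)\ge p_t^\top u-\beta$ for all $u$ and $t$. If*
$$\mathbb E(p_t^\top\xi_t)-\tfrac12\mathbb E\big\|p_t-\mathbb E(p_{t+1}|\mathcal F_t)\big\|^2-\beta\ \ge\ \ell>0\qquad\forall t,$$
*then $\liminf_TJ_T^*\ge\ell$.*

The proof is given in Appendix A.

### 4.1. Ellipsoidal Costs

**Theorem 2 (Optimality of Partial Adjustment).** *Let $h(u)=\varphi(\|u\|_\Lambda)$, where $\Lambda\succ0$ and $\varphi(x)=\kappa(x^2)$ for a function $\kappa\not\equiv0$ satisfying (A). Assume that $\varphi$ is convex on $[0,\infty)$ and differentiable on $(0,\infty)$. Then the equations*
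$$\nu^2=\big\langle\Lambda(I+4\lambda\Lambda)^{-1/2},S\big\rangle,\qquad\varphi'(\nu)=\lambda\nu\tag{4}$$
*have a unique positive solution $(\lambda,\nu)$. For $R=\lambda\Lambda$ we have*
$$\sup_TJ_T(\psi_R)=\lim_{T\to\infty}J_T^*=\varphi(\nu)+\tau/2 .$$

The theorem covers $\varphi(x)=c_1x+c_2x^{3/2}+c_3x^2$ with nonnegative coefficients, and it assumes no relation between $\Lambda$ and $\Sigma$.

*Proof.* Regard $\nu$ as a function of $\lambda$ through the first equation in (4). Then $\nu$ is decreasing, while $\lambda\nu$ increases strictly from 0 to $\infty$. The function $\varphi'$ is positive, continuous and nondecreasing. Hence (4) has a unique solution. As $(I+4\lambda\Lambda)^{1/2}=I+2P$ commutes with $\Lambda$, equation (2) shows that $\nu^2=\langle\Lambda,Y\rangle$. In particular, $b=\lambda\nu^2$.

The tangent of $\kappa$ at $\nu^2$ has slope $\lambda/2$, so that $h(u)\le\varphi(\nu)-b/2+\frac12u^\top Ru$. Proposition 2 and (3) give $J_T(\psi_R)\le\varphi(\nu)+\tau/2$.

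For the lower bound we construct a process $v_t$ that never leaves the ellipsoid $\|v\|_\Lambda=\nu$. By Lemma 1, there is a $v_0$ on this ellipsoid with $\mathbb E(v_0v_0^\top)=Y$. Given $v_{t-1}$, set
$$\omega_t=\frac{\nu^2-\|Av_{t-1}\|_\Lambda^2}{\langle\Lambda,KSK\rangle}.$$
This number is nonnegative, because $A$ commutes with $\Lambda$ and $0\prec A\prec I$. Draw $\eta_t$ from Lemma 1 with $x=Av_{t-1}$ and $C=\omega_tKSK$, and define
$$v_t=Av_{t-1}+\eta_t,\qquad\xi_t=K^{-1}\eta_t,\qquad p_t=Rv_t .$$
Then $\|v_t\|_\Lambda=\nu$. If $\mathbb E(v_{t-1}v_{t-1}^\top)=Y$, then (2) gives $\mathbb E\omega_t=1$, and hence $\mathbb E(\xi_t\xi_t^\top)=S$ and $\mathbb E(v_tv_t^\top)=Y$. By induction, these identities hold for all $t$.

The convexity of $\varphi$ and the Cauchy–Schwarz inequality yield
$$h(u)\ge\varphi(\nu)+\lambda\nu(\|u\|_\Lambda-\nu)\ge p_t^\top u-(b-\varphi(\nu)).$$
In the natural filtration of $(v_t)$ we have $p_t-\mathbb E(p_{t+1}|\mathcal F_t)=Pv_t$ and $\mathbb E(p_t^\top\xi_t)=\langle P,S\rangle$. By (3), Proposition 3 applies with
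$$\ell=(\tau+b)-\tau/2-(b-\varphi(\nu))=\varphi(\nu)+\tau/2 .\qquad∎$$

**Remark 3 (Two Assets).** Let $c_1$ and $c_2$ be the costs per dollar traded, and let $\sigma$ be the standard deviation of the difference of the two returns. By (4), it is optimal in the long run to close in every period the fraction $\theta\in(0,1)$ of the gap that solves
$$\frac{1-\theta}{\theta^{3/2}(2-\theta)^{1/2}}=\frac{(c_1+c_2)\sqrt\epsilon}{\varrho\,w_1w_2\,\sigma^3}.$$
For $w=(0.6,0.4)$, $\varrho=20$, $\sigma=\epsilon=5\%$ and costs of 50 basis points, we find $\theta\approx0.28$.

### 4.2. Proportional Costs on Individual Assets

Assume now that asset $j$ costs $c_j>0$ per dollar traded. Then $h(u)=\sum_{j=1}^n|a_j^\top u|$, where $a_j^\top\ne0$ is the $j$th row of $C=\operatorname{diag}(c)U$. Consider the following SDP in $\nu\in\mathbb R^n$ and the symmetric $d\times d$ matrices $X$ and $G$.
$$
\begin{aligned}
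\bar J=\min\quad&\tfrac12\mathbf 1^\top\nu+\tfrac12\langle X,S\rangle\\
\text{s.t.}\quad&\begin{bmatrix}X&I\\I&G\end{bmatrix}\succeq0,\qquad\begin{bmatrix}G+I&GC^\top\\CG&\operatorname{diag}(\nu)\end{bmatrix}\succeq0
\end{aligned}\tag{5}
$$

**Theorem 3 (Near-Optimality under Proportional Costs).** *Problem (5) has a minimizer, and every minimizer has $\nu>0$. For $R=\sum_ja_ja_j^\top/\nu_j$ we have*
$$\sup_TJ_T(\psi_R)\ \le\ \bar J\ \le\ 5\sqrt{\log(15n)}\ \liminf_{T\to\infty}J_T^* .$$

The proof is given in Appendix B. With $n$ separate costs, the shadow prices must remain in a polytope instead of an ellipsoid. We let them follow the linear dynamics of Theorem 2 and ignore each shock that could lead to a later exit. The key estimate shows that few shocks are ignored, however widely the adjustment speeds differ.

**Remark 4 (The Classical Problem).** The lower bound in Appendix B uses independent $N(0,S)$ shocks. For these shocks, taking expectations in inequality (6) below gives the same asymptotic lower bound on the expected loss of every rule. The expected loss of $\psi_R$ is at most $\bar J$ by the proof of Proposition 2. Thus (5), with $S$ set to the actual shock covariance matrix, also solves the long-run Gaussian tracking problem to within the factor $5\sqrt{\log(15n)}$.

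The logarithm in Theorem 3 cannot be removed.

**Proposition 4 (Limits of Affine Rules).** *There is a universal constant $c_0>0$ such that, for every $\epsilon$ and infinitely many $n$, some market with $w=\mathbf 1/n$ and equal proportional costs satisfies*
$$\liminf_{T\to\infty}\ \inf_{\psi\ \mathrm{affine}}J_T(\psi)\ \ge\ c_0\sqrt{\log n}\ \sup_TJ_T^* .$$

The proof is given in Appendix C.

## 5. No-Trade Regions

We now examine the rules recommended by the classical theory.

**Definition 4 (No-Trade Rule).** Let $\mathcal N\subseteq\mathbb R^d$ be nonempty, symmetric and star-shaped, that is, $\theta x\in\mathcal N$ whenever $x\in\mathcal N$ and $|\theta|\le1$. A no-trade rule with region $\mathcal N$ ensures that $e_t\in\mathcal N$ for all $t$, and it sets $u_t=0$ whenever $z_t\in\mathcal N$.

The definition covers rules that trade to the boundary as well as rules that return to the target.

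We consider costs $h=\gamma h_0$, where $h_0$ is a norm and $\gamma$ is large. This is the regime of frequent monitoring. Indeed, if the period length is multiplied by $\Delta$, then $\Sigma$, $S$ and $h_0$ become $\Delta\Sigma$, $\Delta^2S$ and $h_0/\sqrt\Delta$. After dividing all deviations by $\Delta$, the loss per unit of time is $\Delta$ times the loss in the original model with $\gamma=\Delta^{-3/2}$.

**Theorem 4 (Failure of No-Trade Regions).** *Let $h=\gamma h_0$ for a norm $h_0$. There are positive constants $C_1$, $C_2$ and $\gamma_0$, depending only on $S$ and $h_0$, such that the following holds for all $\gamma\ge\gamma_0$. Some partial adjustment rule has $J_T\le C_1\gamma^{2/3}$ for all $T$, whereas*
$$\liminf_{T\to\infty}\ \inf_{\psi\ \text{no-trade}}J_T(\psi)\ \ge\ C_2\,\gamma^{2/3}(\log\gamma)^{4/3}.$$

Hence, as $\Delta\to0$, the long-run worst-case loss per unit of time diverges even for the best no-trade region, while it stays bounded under partial adjustment. The proof uses the fact that sums of uncorrelated variables can oscillate more than martingales do, by a logarithmic factor. This is due to Menchoff (1923), and we use the Hilbert matrix form of his example; see Kashin and Saakyan (1989).

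*Proof.* Choose positive constants with $\underline c\|u\|\le h_0(u)\le\bar c\|u\|$. Proposition 2 applies with $a=\gamma^{2/3}/2$ and $R=\bar c^2\gamma^{4/3}I$. As $P\preceq R^{1/2}$, it gives $J_T(\psi_R)\le\frac12\gamma^{2/3}(1+\bar c\operatorname{tr}S)$.

The class of no-trade rules is closed under $\psi\mapsto\psi^\alpha$, so we may use Proposition 1(ii). Let $\sigma^2$ be the smallest eigenvalue of $S$, and set
$$N=\big\lceil(\gamma/\log\gamma)^{2/3}\big\rceil,\qquad\delta=\frac{\sigma}{4\pi}\sqrt N\log N .$$

Assume first that $\mathcal N$ contains a point $x$ with $\|x\|=\delta$. Let $M=\lceil\delta^2/\sigma^2\rceil$. Set $\xi_t=\pm x/M$ for $t\le M$, with one common fair sign, and $\xi_t=0$ afterwards. The covariance matrix of this sequence has norm at most $\delta^2/M\le\sigma^2$, so this is a stress distribution. The rule never trades, and $L_T\ge(1-M/T)\,\delta^2/2$.

Otherwise $\mathcal N$ lies in the ball of radius $\delta$. Fix a unit vector $y$, and divide time into independent blocks of length $2N$. In each block draw a fair sign and an independent uniform index $i\in\{1,\dots,N\}$, and set
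$$\xi_t=\pm\frac{\sigma\sqrt N}{\pi}\cdot\frac{y}{t-i-\frac12},\qquad t=1,\dots,2N .$$
Since $\int_{-\pi}^{\pi}e^{\mathrm i(k-1/2)x}dx=\pm2/(k-\frac12)$ for integers $k$, Parseval's identity shows that the infinite matrix with entries $1/(t-i-\frac12)$ has operator norm $\pi$. For any $f\in\mathbb R^{2N}$ we therefore have
$$\mathbb E\Big(\sum_tf_t\,y^\top\xi_t\Big)^2=\frac{\sigma^2}{\pi^2}\sum_{i=1}^N\Big(\sum_t\frac{f_t}{t-i-\frac12}\Big)^2\le\sigma^2\|f\|^2 ,$$
and so we again have a stress distribution.

The sum $\xi_{i+1}+\dots+\xi_{i+N}$ has norm at least $\sigma\sqrt N\log(N)/\pi=4\delta$. As $\|e_i\|$ and $\|e_{i+N}\|$ are at most $\delta$, the trades in the block satisfy $\sum_t\|u_t\|\ge2\delta$. Hence $L_T\ge(1-2N/T)\,\underline c\gamma\delta/N$ on every path.

Both $\delta^2$ and $\gamma\delta/N$ are of order $\gamma^{2/3}(\log\gamma)^{4/3}$, which proves the claim. ∎

## 6. Conclusions

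The case for no-trade regions rests on detailed knowledge of the return process. If only means and covariances are trusted, then in the linearized tracking model a calendar rule is exactly optimal for fixed fees and risk-based costs, and partial adjustment is optimal in the long run for convex ellipsoidal costs of at most quadratic growth. These rules require only a scalar dynamic program or a scalar equation, for any number of assets. Symmetric star-shaped no-trade regions, in contrast, are unboundedly suboptimal under proportional costs and frequent monitoring.

Two questions remain open. For general asset-by-asset costs we have determined the optimum only up to a factor $O(\sqrt{\log n})$, and Proposition 4 shows that any improvement of this order requires nonlinear rules. Moreover, our guarantees concern the tracking loss, and their counterpart for realized log wealth is not known.

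## Appendix A: Proof of Proposition 3

Choose $M>0$ with $\|p_t\|\le M$ for all $t$. Define
$$g_t=p_t-\mathbb E(p_{t+1}|\mathcal F_t),\qquad m_{t+1}=p_{t+1}-\mathbb E(p_{t+1}|\mathcal F_t),\qquad W_t=p_t^\top\xi_t-\tfrac12\|g_t\|^2-\beta .$$
Both $g_t$ and $m_{t+1}$ have norm at most $2M$. For any rule that depends only on the shocks, summation by parts gives
$$\sum_{t=1}^Tp_t^\top u_t=\sum_{t=1}^Tp_t^\top\xi_t+\sum_{t=1}^{T-1}(m_{t+1}-g_t)^\top e_t-p_T^\top e_T .$$
We now use $h(u_t)\ge p_t^\top u_t-\beta$ and the inequality $\frac12\|e\|^2-g^\top e\ge-\frac12\|g\|^2$ to obtain
$$TL_T\ \ge\ \sum_{t=1}^TW_t+\sum_{t=1}^{T-1}m_{t+1}^\top e_t-\tfrac12M^2 .\tag{6}$$

To control the first sum, fix $N$ and replace the process by a concatenation of independent copies of its first $N$ periods, with the concatenated filtration. The shocks are still martingale differences with covariance matrices $\preceq S$. They therefore follow a stress distribution, and (6) remains valid.

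Within a block, the definition of $g_t$ changes only in the last period, where it becomes $p_N-\mathbb E(p_1)$. The block sums of the $W_t$ are thus independent, identically distributed and integrable, with mean at least $N\ell-2M^2$. By the law of large numbers, $\frac1T\sum_tW_t$ converges to a constant that is at least $\ell-2M^2/N$. This sum does not depend on the rule.

On the event $\{L_T<\ell\}$ we have $\sum_t\|e_t\|^2\le2\ell T$. On this event, the second sum in (6) coincides with
$$\sum_{t=1}^{T-1}m_{t+1}^\top e_t\;1_{\{\|e_1\|^2+\dots+\|e_t\|^2\le2\ell T\}} .$$
This is a sum of martingale differences with variance at most $8M^2\ell T$. By Chebyshev's inequality, the probability that $L_T<\ell-3M^2/N$ tends to zero uniformly over all rules. Apply Proposition 1(ii) and let $N\to\infty$. ∎

## Appendix B: Proof of Theorem 3

For $\nu>0$ let $R(\nu)=\sum_ja_ja_j^\top/\nu_j\succ0$, let $P(\nu)$ be the associated matrix from Section 4, and set
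$$\Phi(\nu)=\tfrac12\mathbf 1^\top\nu+\tfrac12\langle P(\nu),S\rangle .$$

We first show that (5) minimizes $\Phi$. Its first constraint holds if and only if $G\succ0$ and $X\succeq G^{-1}$. The second constraint then forces $\nu>0$, because $Ga_j\ne0$ for all $j$. By a Schur complement argument, it is equivalent to $R(\nu)\preceq G^{-1}+G^{-2}$. As the square root is operator monotone, this implies $P(\nu)\preceq G^{-1}\preceq X$. Conversely, the choice $X=G^{-1}=P(\nu)$ is feasible.

The function $\Phi$ is smooth, and it tends to infinity if any $\nu_j$ tends to 0 or to $\infty$. Hence it has a minimizer $\nu>0$, which we fix from now on. Since $|a_j^\top u|\le\frac12\nu_j+\frac12(a_j^\top u)^2/\nu_j$, Proposition 2 gives $J_T(\psi_R)\le\Phi(\nu)=\bar J$.

Differentiating $R=P+P^2$ and using (2) yields $\langle dP,S\rangle=\langle dR,Y\rangle$. The optimality conditions for $\nu$ therefore read $a_j^\top Ya_j=\nu_j^2$ for all $j$. It follows that $b=\mathbf 1^\top\nu$, and (3) implies
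$$\bar J=b+\tau/2.\tag{7}$$

For the lower bound define
$$|v|_*=\sup_{1\le j\le n,\ k\ge0}\frac{|a_j^\top A^kv|}{\nu_j},\qquad\Gamma=1+\sqrt{7\log(15n)} .$$
Note that $|\cdot|_*$ is a norm with $|Av|_*\le|v|_*$.

**Lemma 2.** *If $\mathbb E\exp(y^\top x)\le\exp(\frac12y^\top Yy)$ for all $y\in\mathbb R^d$, then $\mathbb P(|x|_*>\Gamma)\le1/96$.*

*Proof.* Let $f_{jk}=Y^{1/2}A^ka_j/\nu_j$. As $AYA\preceq Y$ and $a_j^\top Ya_j=\nu_j^2$, we have $\|f_{jk}\|\le1$.

Fix $j$. As a function of $k$, each coordinate of $f_{j,k+1}-f_{jk}$ is a linear combination of at most $d$ real exponentials, because the eigenvalues of $A$ are positive. Such a function either vanishes identically or has at most $d-1$ real zeros. Each coordinate of $f_{jk}$ thus consists of at most $d$ monotone pieces with values in $[-1,1]$, and so its total variation is at most $2d$. Hence
$$\sum_{k\ge0}\|f_{j,k+1}-f_{jk}\|\le2d^2 .$$
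We can therefore select at most $1+40d^{5/2}$ of the vectors $f_{jk}$, $k\ge0$, such that each of the others lies within distance $1/(20\sqrt d)$ of a selected one.

Let $\mathcal E$ be the union of the selected vectors over all $j$. It has at most $41n^{7/2}$ elements, and
$$|x|_*\le\max_{f\in\mathcal E}|f^\top Y^{-1/2}x|+\frac{\|Y^{-1/2}x\|}{20\sqrt d}.$$
By the Chernoff and union bounds, the first term exceeds $\Gamma-1$ with probability at most $82\cdot15^{-7/2}<0.007$. The hypothesis also implies $\mathbb E(xx^\top)\preceq Y$. By Markov's inequality, the second term exceeds 1 with probability at most $1/400$. These two probabilities add up to less than $1/96$. ∎

Let the shocks be independent $N(0,S)$ vectors with their natural filtration. Set $v_0=0$ and
$$v_t=Av_{t-1}+\omega_tK\xi_t ,$$
where $\omega_t=1$ if both vectors $Av_{t-1}\pm K\xi_t$ have $|\cdot|_*$-norm at most $\Gamma$, and $\omega_t=0$ otherwise. By induction, $|v_t|_*\le\Gamma$ for all $t$.

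As $\omega_t$ is an even function of $\xi_t$, we have $\mathbb E(\omega_t\xi_t|\mathcal F_{t-1})=0$ and
$$\mathbb E\big(e^{\omega_ty^\top K\xi_t}\,\big|\,\mathcal F_{t-1}\big)=\mathbb E\big(\cosh(\omega_ty^\top K\xi_t)\,\big|\,\mathcal F_{t-1}\big)\le e^{\frac12y^\top KSKy}.$$
By (2) and induction, the vectors $v_t$ and $Av_{t-1}\pm K\xi_t$ all satisfy the hypothesis of Lemma 2. Hence $\mathbb E(v_tv_t^\top)\preceq Y$ and $\mathbb P(\omega_t=0)\le1/48$. Since $\mathbb E(\xi_t^\top P\xi_t)^2\le3\langle P,S\rangle^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\omega_t\,\xi_t^\top P\xi_t)\ge\Big(1-\sqrt{3/48}\Big)\langle P,S\rangle=\tfrac34(\tau+b).$$

Now define
$$p_t=\frac{Rv_t}{\Gamma}=\sum_{j=1}^n\frac{a_j^\top v_t}{\Gamma\nu_j}\,a_j .$$
All coefficients in this sum lie in $[-1,1]$. Thus $p_t$ is uniformly bounded, and $p_t^\top u\le h(u)$ for all $u$. Moreover,
$$\mathbb E(p_t^\top\xi_t)=\frac{\mathbb E(\omega_t\xi_t^\top P\xi_t)}{\Gamma},\qquad p_t-\mathbb E(p_{t+1}|\mathcal F_t)=\frac{Pv_t}{\Gamma}.$$
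Proposition 3 with $\beta=0$, the inequality $\Gamma\ge4/3$ and (7) give
$$\liminf_{T\to\infty}J_T^*\ \ge\ \frac{3(\tau+b)}{4\Gamma}-\frac{\tau}{2\Gamma^2}\ \ge\ \frac{3}{4\Gamma}\,\bar J .$$
The claim follows because $4\Gamma/3\le5\sqrt{\log(15n)}$. ∎

## Appendix C: Proof of Proposition 4

We construct a factor model in which every factor exposure can be offset by trading a few suitable assets. Affine rules cannot exploit this.

Fix $k\ge2$, and take a $\frac12$-net of the unit sphere in $\mathbb R^k$ with at most $5^k$ points. Close it under sign changes and cyclic shifts of the coordinates. Let the resulting $n$ unit vectors be the rows $V_j^\top$ of a matrix $V$. Then
$$k\le n\le k\,10^k,\qquad V^\top\mathbf 1=0,\qquad V^\top V=(n/k)I ,$$
and the convex hull of the $V_j$ contains the ball of radius $\frac12$.

Let $\Sigma=VV^\top+\delta I$ with $\delta\in(0,1]$, and let all assets have the same mean. The target is then $w=\mathbf 1/n$. Set $\sigma=1/(k\sqrt\epsilon)$, and let every asset have the cost rate $c=\varrho\sigma/4$.

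In this appendix we measure deviations, trades and shocks directly in portfolio weights. The loss in one period is then
$$\tfrac\varrho2\big(\|V^\top e_t\|^2+\delta\|e_t\|^2\big)+c\|u_t\|_1 ,$$
and the shocks have covariance matrix $VV^\top/n^2+\delta B^2$. The factor shock $x_t=V^\top\xi_t$ has covariance matrix $\epsilon\sigma^2(1+\delta k/n)I$.

*A nonlinear rule.* Write $x_t$ as $2\|x_t\|$ times a convex combination of the $V_j$, using the weights of least Euclidean norm. Split each weight equally between a long position in the asset with row $V_j$ and a short position in the asset with row $-V_j$. This gives a trade $\hat u_t$ with
$$\mathbf 1^\top\hat u_t=0,\qquad V^\top\hat u_t=x_t,\qquad\|\hat u_t\|_1\le2\|x_t\| .$$
Make this trade in every period, and in addition return fully to the target every $N$ periods. Then $V^\top e_t=0$ for all $t$.

The trading cost of a complete block of $N$ periods is at most $4c\sum_t\|x_t\|+c\sqrt n\,\|\sum_t\xi_t\|$, and the second term is absent in an incomplete block. Throughout a block we have $\|e_t\|^2\le N\sum_s(2\|\xi_s\|^2+8\|x_s\|^2)$, where all sums run over the block. Bounding each norm by a quadratic tangent and applying Proposition 1(i), we obtain
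$$\sup_TJ_T^*\le4c\sigma\sqrt{k(1+\delta k/n)}+O(N^{-1/2})+O(\delta N^2),$$
where the implied constants do not depend on $N$ or $\delta$. Choosing first $N$ large and then $\delta$ small gives $\sup_TJ_T^*\le5c\sigma\sqrt k$.

*Affine rules.* This class is closed under $\psi\mapsto\psi^\alpha$. Let the $x_t$ be independent $N(0,\sigma^2I)$ vectors, and set $\xi_t=(k/n)Vx_t$. This is a stress distribution with $V^\top\xi_t=x_t$. Given the past, an affine rule trades $u^0+Hx_t$ for some vector $u^0$ and matrix $H$. Its loss in period $t$ is then at least
$$f(x_t)=\tfrac\varrho2\|y^0+(I-V^\top H)x_t\|^2+c\|u^0+Hx_t\|_1 ,$$
where $y^0$ is determined by the past. Let $f_0$ denote this function with $u^0=0$ and $y^0=0$. By convexity, $\max\{f(x),f(-x)\}\ge f_0(x)$.

If $\operatorname{tr}(V^\top H)\le k/2$, then the squared Frobenius norm of $I-V^\top H$ is at least $k/4$, and $\mathbb Ef_0\ge\varrho\sigma^2k/8$. Otherwise the Euclidean norms of the rows of $H$ add up to at least $k/2$, and $\mathbb Ef_0\ge c\sigma k/\sqrt{2\pi}$. In both cases $\mathbb Ef_0\ge c\sigma k/3$.

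The function $f_0$ is a sum of squares and absolute values of centered Gaussian variables. Minkowski's inequality therefore gives $\mathbb Ef_0^2\le3(\mathbb Ef_0)^2$. By the Paley–Zygmund inequality, $f_0\ge c\sigma k/6$ with probability at least $1/12$. As $x_t$ is symmetric, the loss in period $t$ is at least $c\sigma k/6$ with conditional probability at least $1/24$.

Chebyshev's inequality for martingale differences now shows that $L_T\ge c\sigma k/150$ with probability tending to 1, uniformly over the affine rules. By Proposition 1(ii),
$$\liminf_{T\to\infty}\ \inf_{\psi\ \mathrm{affine}}J_T(\psi)\ \ge\ \frac{c\sigma k}{150}\ \ge\ \frac{\sqrt k}{750}\,\sup_TJ_T^* .$$
Since $\log n\le4k$, the claim holds with $c_0=1/1500$. ∎
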